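# How Fast Can an Unwise Society Agree? Sharp Speed Limits for Degree-Weighted Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In degree-weighted DeGroot learning, each agent averages her neighbors' opinions with weights proportional to their degrees raised to a power $\alpha$. We ask how quickly an undirected network with at least $n$ agents can approach consensus if some agent's influence stays above a small constant. For a single rule, the least possible consensus time (the inverse absolute spectral gap) has order $(\log\log n)^2$ when $-1<\alpha<0$, and is bounded for every other $\alpha$. If the network must be unwise throughout an interval $[a,b]\subset(-1,1)$ with $a<b$, its worst consensus time on that interval is at best of order $\log n$ when $a>0$, and of order $(\log n)^{1+(1+b)/(1+a)}$ when $a\le0$. Both orders are attained. On compact intervals in $(-\infty,-1)$ or $[1,\infty)$, bounded time is possible. The slowdown is caused by oscillating beliefs and relies on the absence of inertia in the updating rule. (JEL D83, D85)

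## 1. Introduction

A society that learns naively can agree quickly on the wrong answer. This happens when beliefs converge in a few periods, but one agent is so influential that her error survives in the consensus. Cheng, Han, Tong, Wu, and Xing (2023) find this outcome in a DeGroot model where a neighbor of degree $d$ receives weight proportional to $d^\alpha$. In their two-type block model, letting $\alpha\to\infty$ can make society both fast and unwise, which suggests that speed can be bought by giving up wisdom.

This paper asks for which rules that exchange is available at all. Suppose that we may design any network, subject only to some agent keeping a fixed share of the influence. How fast can it be? We determine the order of the optimal consensus time for every single rule, and for every compact interval of rules inside $(-\infty,-1)$, $(-1,1)$, or $[1,\infty)$. Table 1 lists the answers.

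**A Single Rule.** When $-1<\alpha<0$, no large network is both fast and unwise. The forced delay is small, of exact order $(\log\log n)^2$. For every other $\alpha$, there are arbitrarily large unwise networks with bounded consensus time.

**An Interval of Rules.** For $0\le\alpha<1$, such networks have to be tuned to the rule. A network that is unwise throughout an interval inside $(-1,1)$ needs time at least of order $\log n$ somewhere in that interval. No tuning is needed when $\alpha<-1$ or $\alpha\ge1$.

**Implications for the Trade-off.** A growing sequence of networks can be both fast and persistently unwise for only countably many $\alpha\in(-1,1)$. Moreover, if it is persistently unwise under equal weighting, then every $\alpha\in(0,1)$ leaves it unwise and makes its consensus time diverge.

**Table 1. The Least Consensus Time of an Unwise Society**

| Set of rules | Order of the least consensus time |
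|---|---|
| one rule, $-1<\alpha<0$ | $(\log\log n)^2$ |
| any other single rule | $1$ |
| $[a,b]$ with $-1<a\le 0$ and $a<b<1$ | $(\log n)^{1+(1+b)/(1+a)}$ |
| $[a,b]$ with $0<a<b<1$ | $\log n$ |
| $[a,b]$ with $b<-1$ or $a\ge1$ | $1$ |

*Notes:* The network has at least $n$ agents. Its largest influence must be at least a sufficiently small constant under every rule in the set. Time is evaluated at the slowest rule in the set.

### Literature Review

Golub and Jackson (2010) showed that learning in the model of DeGroot (1974) is wise exactly when the largest influence vanishes. They also observed that wisdom and speed are unrelated for general learning matrices. Golub and Jackson (2012) studied speed under equal weighting in random networks. Fast mixing limits the harm done by forceful agents in Acemoglu, Ozdaglar, and ParandehGheibi (2010), and it enters sufficient conditions for wisdom in Cerreia-Vioglio, Corrao, and Lanzani (2024). Here the connection comes from the degree-weighted rule itself, with no restriction on the degrees.

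The closest work is Cheng et al. (2023), whose rule and notion of speed we use. Their comparative statics concern two-type block models. Their concentration theorem assumes comparable degrees, in which case every influence has order $1/n$ for fixed $\alpha$. Our bounds apply to every connected network, and hence to every connected realization of a random model.

The learning matrix is also the transition matrix of a degree-biased random walk. Ikeda, Kubo, and Yamashita (2009) proved that $\alpha=-1/2$ gives $O(n^2)$ hitting times on all graphs. Bonaventura, Nicosia, and Latora (2014) studied the best bias numerically and in a mean-field approximation. For $\alpha=0$, Aksoy, Chung, Tait, and Tobin (2018) found the asymptotically largest relaxation time, and Abdi and Ghorbani (2026) and Zhu (2026) did so for regular graphs. These extremal results concern how slow a graph can be. We know of no earlier result on how fast it can be when one vertex carries a fixed share of the stationary mass.

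Several of our tools are classical. Testing for near-bipartiteness with a quadratic form goes back at least to Desai and Rao (1994). Lemma B.1 is a version, for groups of agents, of the path method of Diaconis and Stroock (1991). The total link weight is twice the general Randić index, and the first inequality of Lemma A.1 is a weak form of a bound of Bollobás and Erdős (1998). Bounding integrated fluctuations through the convexity of a log-partition function, as in Theorem 2, is a standard device in statistical mechanics.

## 2. Model: Influence and Consensus Time

A *network* is a connected simple undirected graph on $n\ge2$ agents, with adjacency matrix $\mathbf A$ and degrees $d_j$. Beliefs follow $\mathbf b(t+1)=\mathbf T\mathbf b(t)$, where

$$T_{jk}=\frac{A_{jk}d_k^\alpha}{\sum_l A_{jl}d_l^\alpha}.$$

**Influence.** Put

$$w_{jk}(\alpha)=A_{jk}(d_jd_k)^\alpha,\qquad w_j=\sum_k w_{jk},\qquad W=\sum_j w_j,\qquad V=\sum_j d_j\ge n .$$

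Sums over $(j,k)$ always run over ordered pairs. The matrix $\mathbf T$ is reversible with respect to the influence vector $s_j=w_j/W$. We write $\pi_{jk}=w_{jk}/W$ and

$$M(\alpha)=\max_j s_j(\alpha).$$

By the criterion of Golub and Jackson (2010), a sequence of networks is wise at $\alpha$ when $M(\alpha)\to0$. We call it *persistently unwise* at $\alpha$ if $\liminf M(\alpha)>0$.

**Consensus Time.** Let $|\lambda_2|$ be the second-largest modulus of an eigenvalue of $\mathbf T$. In the norm $\|f\|_s^2=\sum_js_jf_j^2$, the worst-case distance from consensus after $t$ periods is $|\lambda_2|^t$ (Cheng et al. 2023, Proposition 1). Define the *consensus time* by

$$\tau(\alpha)=\frac1{1-|\lambda_2|}\in[1,\infty].$$

A sequence of networks is *fast* at $\alpha$ if $\limsup\tau(\alpha)<\infty$.

Let $\mathcal E^\pm(f)=\frac12\sum_{j,k}\pi_{jk}(f_j\pm f_k)^2=\langle f,(\mathbf I\pm\mathbf T)f\rangle_s$. The Rayleigh principle gives

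$$\frac1\tau=\min\left\{\min_{f\ne0}\frac{\mathcal E^+(f)}{\|f\|_s^2},\ \min_{f\text{ nonconstant}}\frac{\mathcal E^-(f)}{\operatorname{Var}_s(f)}\right\}.\tag{1}$$

**Definition 1 (Speed Limit).** For $I=[a,b]$ with $a\le b$, and for $\varepsilon>0$, let $\tau^*(n,I,\varepsilon)$ be the infimum of $\max_{\alpha\in I}\tau(\alpha)$ over all networks that have at least $n$ agents and satisfy $M(\alpha)\ge\varepsilon$ for every $\alpha\in I$.

Positive constants $c$ and $C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $I$ and $\varepsilon$. Logarithms are natural unless a base is shown.

## 3. General Results

**Theorem 1 (Speed Limits for Unwise Societies).** *For each $I=[a,b]$ listed below there is $\varepsilon_0(I)>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0(I)]$, the following holds as $n\to\infty$.*

1. *If $-1<a=b<0$, then $\tau^*\asymp(\log\log n)^2$.*
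2. *If $-1<a\le0$ and $a<b<1$, then $\tau^*\asymp(\log n)^{1+\frac{1+b}{1+a}}$.*
3. *If $0<a<b<1$, then $\tau^*\asymp\log n$.*
4. *If $a=b\notin(-1,0)$, or $b<-1$, or $a\ge1$, then $\tau^*\asymp1$.*

*The lower bounds hold for every fixed $\varepsilon>0$. In Part 2, the lower bound holds for $\tau(b)$ under the sole assumption $M(a)\ge\varepsilon$.*

The lower bound in Part 3 follows from an inequality that holds at every network size.

**Theorem 2 (A Joint Bound on Influence and Speed).** *Every network with $n$ agents satisfies*

$$\int_0^1(1-\alpha)^2\,\frac{M(\alpha)}{\tau(\alpha)}\,d\alpha\le\frac{136}{\log n}.$$

The networks constructed for Part 3 show that the order $1/\log n$ cannot be improved.

**Sketch of Proof.** Full proofs are in Appendices A and B. When $|\alpha|<1$, a dominant agent places almost all her weight on neighbors whose degrees are very different from hers. Opinions then bounce between two degree classes. To stop the oscillation, the network must connect these classes to a region where linked agents have similar degrees.

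For a single $\alpha\in(-1,0)$, each step of such a connection can raise the smaller degree only to a bounded power, up to logarithmic factors. The connection therefore has length at least of order $\log\log n$, and crossing it takes the square of that time.

Over an interval of rules, the steps must be much shorter. Links with different degree products change their relative weights quickly as $\alpha$ moves. The best step size, measured in log degree, is bounded in Part 2 and has order $\sqrt{\log n}$ in Part 3. The upper bounds come from networks built with these step sizes. $\square$

## 4. Applications

### 4.1 Societies That Are Fast and Unwise

The following networks establish Part 4 of Theorem 1. In each of them an agent $o$ has influence bounded away from zero, while $\tau$ stays bounded as the network grows. Appendix B.2 verifies this.

**Example 1 (One Rule, $0\le\alpha<1$).** Take a $k$-regular graph on an even number $N$ of agents, where $k=\lceil N^{\alpha/(1+\alpha)}\rceil$. Link a new agent $o$ to all of them.

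**Example 2 ($\alpha=-1$).** Take a clique of size $N$ and an agent $o$ outside it. Join $o$ to each member of the clique by its own path of length two.

**Example 3 ($\alpha\ge1$).** Take a triangle containing $o$, and attach $N$ agents of degree one to each corner.

**Example 4 ($\alpha<-1$).** Take groups $X_0=\{o\},X_1,\dots,X_K$ with $|X_k|=2^k$. Add all links between consecutive groups, and link the two members of $X_1$.

### 4.2 Trade-off Between Wisdom and Speed under Moderate Rules

The network in Example 1 depends on $\alpha$. Some dependence of this kind is unavoidable.

**Proposition 1.** *Fix any sequence of networks whose sizes tend to infinity. The set of $\alpha\in(-1,1)$ at which it is both fast and persistently unwise is at most countable and is contained in $[0,1)$.*

The next result compares moderate popularity-favoring rules with equal weighting.

**Proposition 2.** *Fix $\varepsilon>0$ and $0<b<1$. Every network with $n$ agents and $M(0)\ge\varepsilon$ satisfies $M(b)\ge\varepsilon^{1+b}$ and $\tau(b)\ge c(\log n)^{2+b}$.*

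**Key Takeaway.** One sequence of networks can be fast and persistently unwise on a whole interval of strongly popularity-favoring rules, or on a whole interval of strongly popularity-resistant rules. It cannot be so on any interval of positive length inside $(-1,1)$.

## 5. Discussion on the Absence of Inertia

Our lower bounds all exhibit an eigenvalue near $-1$, so the slow mode is an oscillation. The speed measure of Cheng et al. (2023) counts such modes. They are also what slows their two-group model when links across groups are more likely than links within groups.

The lower bounds survive if agents count themselves as neighbors and weight themselves by the same rule, because Appendix A never uses $A_{jj}=0$. They do not survive a fixed weight on one's own opinion. Under $(\mathbf I+\mathbf T)/2$, a large star has largest influence $1/2$ and consensus time $2$ for every $\alpha$.

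## 6. Concluding Remarks

Degree weighting ties wisdom to speed in a way that arbitrary weighting does not. For intervals of rules, the tie is present between $\alpha=-1$ and $\alpha=1$ and absent beyond them.

We have not determined the exact order for intervals of positive length that contain $-1$, or that contain $1$ together with smaller exponents. Such intervals inherit the lower bounds of their subintervals. The dependence of the speed limit on $\varepsilon$, when $\varepsilon$ shrinks with $n$, is also left open.

## Appendix A. Proofs of the Lower Bounds and of Theorem 2

In this appendix, $n$ is the actual number of agents. The bounds increase with $n$, so they also apply to Definition 1.

### A.1 Preliminaries

**Lemma A.1.** *If $-1<a\le0$ and $s_o(a)\ge\varepsilon$, then*

$$V^{1+a}\le W(a)\le V^{1+a}/\varepsilon\qquad\text{and}\qquad d_o\ge\varepsilon^{1/(1+a)}V .$$

**Proof.** There are $V$ ordered linked pairs, and the sum of $d_jd_k$ over them is at most $V^2$. Since $t\mapsto t^a$ is convex and nonincreasing, Jensen's inequality gives $W(a)\ge V\cdot V^a$. The other claims follow from $\varepsilon W(a)\le w_o(a)\le d_o^{1+a}\le V^{1+a}$. $\square$

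Put agent $j$ in *class* $x_j=\lfloor\log_2d_j\rfloor$, and let $v_x$ be the sum of the degrees in class $x$. Class $x$ has at most $v_x2^{-x}$ members.

**Lemma A.2.** *If $-1<a\le0$, then $\sum_xv_x^{1+a}\le C\,W(a)$, where $C$ depends only on $a$.*

**Proof.** Write $\theta=1+a$ and $S=\sum_xv_x^\theta$. For $y\in\mathbb Z$, let $N_y$ count the agents with $x_j\ge y$. Then $2^yN_y\le\sum_{x\ge y}v_x2^{y-x}$. Subadditivity of $t\mapsto t^\theta$ gives

$$\sum_y(2^yN_y)^\theta\le CS .$$

Fix $B\ge1$. For each nonempty class $x$, let $y(x)$ be the integer with $Bv_x\le2^{x+y(x)}<2Bv_x$.

Suppose first that $N_{y(x)}\le2^{x-1}$. Each agent $j$ in class $x$ then has at least $d_j/2$ neighbors $k$ with $d_k<2^{y(x)}$, and for these $d_jd_k<4Bv_x$. The sum of $w_j(a)$ over the class is therefore at least $\frac12v_x(4Bv_x)^a$. Together, such classes contribute at most $8B\,W(a)$ to $S$.

Every other class has $2^x<2N_{y(x)}$ and $v_x\le2^{x+y(x)}/B$. These classes contribute at most

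$$B^{-\theta}\sum_y\ \sum_{x:\,2^x<2N_y}2^{\theta(x+y)}\le CB^{-\theta}\sum_y(2^yN_y)^\theta\le C'B^{-\theta}S,$$

where $C'$ does not depend on $B$. Choose $B$ so that $C'B^{-\theta}\le1/2$. Then $S\le16B\,W(a)$. $\square$

### A.2 The Lower Bound in Part 1 of Theorem 1

Let $\alpha=-\beta$ with $0<\beta<1$, let $s_o\ge\varepsilon$, and let $n$ be large. For linked agents $j,k$, put

$$\rho_{jk}=\left(\frac{V}{d_jd_k}\right)^\beta,$$

and let $u_j$ be the average of $\rho_{jk}$ over the neighbors $k$ of $j$. Then $\pi_{jk}=\rho_{jk}/P$, where $P=\sum_jd_ju_j=V^\beta W$. Lemma A.1 gives $P\ge V$. Define

$$\delta_j=\min\{d_j,V/d_j\},\qquad \kappa_j=\max\{\delta_j,\,u_j,\,\log V\}.$$

Since $\rho_{jk}\le d_ju_j$ and $\rho_{jk}\le V/d_j$, every link satisfies $\rho_{jk}\le\kappa_j^2$.

Call a link *typical* if $\rho_{jk}\log V\ge\max\{1,u_j,u_k\}$. The other links have total $\pi$-mass at most

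$$\frac{\sum_{j,k}A_{jk}(1+u_j+u_k)}{P\log V}\le\frac3{\log V}.\tag{2}$$

On a typical link, $u_k\le\kappa_j^3$ and $\kappa_j^{-1}\le\rho_{jk}\le\kappa_j^2$. With $y_j=\log(d_j/\sqrt V)$, the bounds on $\rho_{jk}$ imply

$$|y_j+y_k|\le(2/\beta)\log\kappa_j.\tag{3}$$

Because $\log\delta_j=\frac12\log V-|y_j|$, this gives $\log\delta_k\le(1+2/\beta)\log\kappa_j$. Hence $\log\kappa_k\le(3/\beta)\log\kappa_j$. By symmetry, every typical link satisfies

$$|\log\log\kappa_j-\log\log\kappa_k|\le\log(3/\beta).\tag{4}$$

Consider the test function

$$f_j=\operatorname{sgn}(y_j)\max\left\{0,\ \log\frac{\beta\log V}{7\log\kappa_j}\right\}.$$

If the maximum is positive, then $|y_j|>\frac5{14}\log V$, while (3) gives $|y_j+y_k|<\frac27\log V$ on typical links. In that case $y_j$ and $y_k$ have opposite signs. Together with (4), this shows that $|f_j+f_k|\le\log(3/\beta)$ on every typical link. Also $|f_j|\le\log\log V$ for all $j$, so (2) yields

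$$\mathcal E^+(f)\le\tfrac12\log^2(3/\beta)+\frac{6(\log\log V)^2}{\log V}\le C .$$

By Lemma A.1, both $\delta_o$ and $u_o$ are at most $V/d_o\le C$. For large $n$ we therefore have $\kappa_o=\log V$ and $|f_o|\ge\frac12\log\log V$. Thus $\|f\|_s^2\ge\frac\varepsilon4(\log\log V)^2$, and (1) gives $\tau\ge c(\log\log n)^2$. $\square$

### A.3 The Lower Bound in Part 2 of Theorem 1

Let $s_o(a)\ge\varepsilon$ and let $n$ be large. Put

$$\theta=1+a,\qquad \eta=\frac{1-b}2,\qquad L=\log_2V,\qquad \sigma=\left\lfloor\log_2\big(VL^{-1/\theta}\big)\right\rfloor .$$

Then $\sigma\asymp L$, and Lemma A.1 gives $W(a)\le CL2^{\theta\sigma}$. For $t\in\mathbb Z$, let $\hat v_t=\sum_{x\ge t}v_x2^{-\eta(x-t)}$. Subadditivity and Lemma A.2 give

$$\sum_t\hat v_t^{\,\theta}\le CL2^{\theta\sigma}.$$

Hence, for a large enough constant $B$, at most $\sigma/8$ integers $t$ have $\hat v_t>B2^\sigma$. It follows that the set

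$$G=\{t\in\mathbb Z:\ \sigma/2<t\le\sigma,\ \ \hat v_t\le B2^\sigma,\ \ \hat v_{\sigma-t}\le B2^\sigma\}$$

has at least $\sigma/4$ elements.

Let $g(x)=|\{t\in G:t\le x\}|$, and take $f_j=g(x_j)-g(\sigma-x_j)$. Then $f_j+f_k=g_{jk}+g_{kj}$, where $g_{jk}=g(x_j)-g(\sigma-x_k)$. At the rule $b$, this gives

$$W(b)\,\mathcal E^+(f)\le2\sum_{j,k}w_{jk}(b)\,g_{jk}^2 .$$

Write $\zeta=x_j+x_k-\sigma$, so that $|g_{jk}|\le|\zeta|$. We split the sum by the sign of $\zeta$.

*Pairs with $\zeta\le0$.* Here $w_{jk}(b)\le Cw_{jk}(a)2^{(b-a)(\sigma+\zeta)}$, and $\zeta^22^{(b-a)\zeta}\le C$. These pairs contribute at most

$$C2^{(b-a)\sigma}W(a)\le CL2^{(1+b)\sigma}.$$

*Pairs with $\zeta>0$.* Here $g_{jk}^2\le\zeta\,|\{t\in G:x_j\ge t,\ x_k\ge\sigma-t\}|$. At most $v_xv_y2^{-x-y}$ ordered pairs have classes $(x,y)$, and each has weight at most $C2^{b(x+y)}$. Since $\zeta2^{-2\eta\zeta}\le C2^{-\eta\zeta}$, these pairs contribute at most

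$$C\sum_{t\in G}\ \sum_{x\ge t,\ y\ge\sigma-t}v_xv_y\,2^{(b-1)(x+y)}(x+y-\sigma)\le C2^{(b-1)\sigma}\sum_{t\in G}\hat v_t\hat v_{\sigma-t}\le CL2^{(1+b)\sigma}.$$

By Lemma A.1, $d_o\ge cV$. So $x_o\ge\sigma$ for large $n$, and $f_o=|G|$. Moreover, $w_o(b)\ge d_o^{\,b-a}w_o(a)\ge cV^{1+b}$. Therefore $W(b)\|f\|_s^2\ge cV^{1+b}L^2$, and (1) gives

$$\tau(b)\ge cL\,(V/2^\sigma)^{1+b}\ge cL^{1+(1+b)/(1+a)}.$$

Since $V\ge n$, this is the claimed bound. $\square$

### A.4 Proof of Theorem 2 and of the Lower Bound in Part 3

Fix $\alpha\in[0,1]$. Let $o$ be an agent of largest influence, and put $D=d_o$ and $Q=n^{(1-\alpha)/8}$. Let $S$ be the set of neighbors $j$ of $o$ with $D/Q\le d_j\le DQ$.

We bound the weight between $o$ and $S$ in two ways. First, $w_j\ge d_j^{1+\alpha}$, so each $j\in S$ satisfies $w_{oj}\le(D^\alpha/d_j)w_j\le QD^{\alpha-1}w_j$. Second, $\sum_{j\in S}w_{oj}\le QD^3$, while $W\ge n$. Hence

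$$\sum_{j\in S}\pi_{oj}\le Q\min\{D^{\alpha-1},D^3/n\}\le Qn^{-(1-\alpha)/4}=1/Q,$$

where the second inequality follows by comparing $D$ with $n^{1/4}$. With $\xi_j=\log d_j$, we obtain

$$2\operatorname{Var}_s(\xi)\ge\mathcal E^-(\xi)\ge\sum_j\pi_{oj}(\xi_o-\xi_j)^2\ge(M-1/Q)\log^2Q.\tag{5}$$

Let $F(\alpha)=\log W(\alpha)$. Then $F'$ and $F''$ are the mean and the variance of $\xi_j+\xi_k$ under $\pi$. In particular, $0\le F'\le2\log n$. Writing $\bar\xi=\sum_js_j\xi_j$ and using (1),

$$F''=2\,\mathcal E^+(\xi-\bar\xi)\ge\frac{2\operatorname{Var}_s(\xi)}{\tau}.$$

Combining this with (5) and $\tau\ge1$ gives

$$(1-\alpha)^2\frac{M}{\tau}\le\frac{64F''(\alpha)}{\log^2n}+n^{-(1-\alpha)/8}.$$

The two terms on the right integrate over $[0,1]$ to at most $128/\log n$ and $8/\log n$. This proves Theorem 2.

If $M\ge\varepsilon$ on $[a,b]\subset(0,1)$, it follows that $\max_{[a,b]}\tau\ge\varepsilon(b-a)(1-b)^2(\log n)/136$. $\square$

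## Appendix B. Proofs of the Upper Bounds

Constants in this appendix depend only on $I$. Each construction has an agent $o$ with $s_o\ge c$ throughout $I$, which defines $\varepsilon_0(I)$.

### B.1 Preliminaries

A *block network* is a network whose agents are divided into groups so that the number of neighbors an agent has in each group depends only on her own group. We require that $\{o\}$ be one of the groups. Degrees and influences are then constant on each group.

Write $w(X,Y)$ and $\pi(X,Y)$ for sums over $j\in X$ and $k\in Y$, and write $s(X)=\sum_{j\in X}s_j$. A *route* to $X$ is a sequence of distinct groups $\{o\}=X_0,\dots,X_r=X$ in which consecutive groups are linked. Its *cost* is $\sum_l1/\pi(X_{l-1},X_l)$. Let $R(X)$ be the least cost of a route to $X$.

**Lemma B.1.** *If a group $Z$ of a block network has internal links, then*

$$\tau\le2R(Z)+\frac1{\pi(Z,Z)}+2\sum_Xs(X)R(X).$$

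**Proof.** Fix $f$ and a sign $\pm$. Let $\|f\|_X$ and $\bar f_X$ be the root mean square and the mean of $f$ on $X$. Let $\Delta(X,Y)$ be the root mean square of $f_j\pm f_k$ over the linked pairs in $X\times Y$.

The endpoints of a uniformly chosen linked pair are uniform in $X$ and in $Y$. The triangle inequality therefore gives

$$\big|\|f\|_X-\|f\|_Y\big|\le\Delta(X,Y).\tag{6}$$

Two distinct groups contribute $\pi(X,Y)\Delta(X,Y)^2$ to $\mathcal E^\pm(f)$. Applying Cauchy–Schwarz along a cheapest route yields $\|f\|_X\le|f_o|+\sqrt{R(X)\mathcal E^\pm(f)}$. Thus

$$\|f\|_s^2\le2f_o^2+2\,\mathcal E^\pm(f)\sum_Xs(X)R(X).$$

For the minus sign, subtract a constant so that $f_o=0$, and use $\operatorname{Var}_s(f)\le\|f\|_s^2$.

For the plus sign, we have $|\bar f_X+\bar f_Y|\le\Delta(X,Y)$, and in particular $2|\bar f_Z|\le\Delta(Z,Z)$. So $|f_o|$ is at most $\frac12\Delta(Z,Z)$ plus the sum of $\Delta$ along a route to $Z$. The links inside $Z$ contribute $\frac12\pi(Z,Z)\Delta(Z,Z)^2$ to $\mathcal E^+(f)$, so Cauchy–Schwarz gives

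$$f_o^2\le\left(R(Z)+\frac1{2\pi(Z,Z)}\right)\mathcal E^+(f).\tag{7}$$

The lemma now follows from (1). $\square$

We also use the following fact. Suppose that $|X|$, $|Y|$, and $e$ are powers of two with $\max\{|X|,|Y|\}\le e\le|X||Y|$. Then $e$ links can be placed *evenly* between the disjoint groups $X$ and $Y$, meaning that all agents on the same side receive equally many. To do so, take $|X||Y|/e$ disjoint complete bipartite graphs of equal dimensions.

### B.2 Part 4 of Theorem 1

In Example 1, let $Z$ consist of all agents other than $o$. The weights $w(\{o\},Z)=N^{1+\alpha}(k+1)^\alpha$ and $w(Z,Z)=Nk(k+1)^{2\alpha}$ are comparable. In Example 2, the groups are $\{o\}$, the midpoints of the paths, and the clique $Z$. The three weights are $1/2$, $1/2$, and $1-1/N$. In both examples $s_o\ge c$, and Lemma B.1 gives $\tau\le C$.

In Example 3, the groups are $\{o\}$, the pair $Z$ of other corners, and the degree-one neighbors of each of these two groups. For $\alpha\ge1$, a triangle link has weight $(N+2)^{2\alpha}\ge N(N+2)^\alpha$. Hence $s_o$, $\pi(\{o\},Z)$, and $\pi(Z,Z)$ are bounded below. A degree-one group $X$ attached to a group $Y$ has $s(X)R(X)\le R(Y)+1$. Lemma B.1 again gives $\tau\le C$.

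In Example 4, the members of $X_k$ have degree of order $2^k$. Put $\rho=2^{1+\alpha}\le2^{1+b}<1$. Then $W\asymp1$, $\pi(X_1,X_1)\asymp1$, and both $s(X_k)$ and $\pi(X_{k-1},X_k)$ have order $\rho^{2k}$. In particular, $s_o\ge c$. By (6),

$$\rho^k\|f\|_{X_k}\le\rho^k|f_o|+\sum_{l=1}^k\rho^{k-l}\cdot\rho^l\Delta(X_{l-1},X_l).$$

Young's convolution inequality gives $\|f\|_s^2\le C(f_o^2+\mathcal E^\pm(f))$. Take $f_o=0$ for the minus sign, and use (7) with $Z=X_1$ for the plus sign. Then (1) gives $\tau\le C$. $\square$

### B.3 Parts 1 and 2 of Theorem 1

**Construction.** Let $m$ be a large power of four. Starting from $p=1$, iterate the map

$$p\mapsto\min\{2p^2,\sqrt m\}\quad\text{(Part 1)},\qquad\qquad p\mapsto2p\quad\text{(Part 2)}.$$

Let $K$ be the number of steps needed to reach $\sqrt m$. Then $K\asymp\log\log m$ in Part 1 and $K\asymp\log m$ in Part 2.

Put $J=\lceil(\log_2K)/(1+a)\rceil$. Set $p_0=\dots=p_J=1$, and let $p_{J+1},\dots,p_{J+K}=\sqrt m$ be the successive iterates. Define

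$$m_k=2^{\max\{J-k,\,0\}}m,\qquad q_k=m_k/p_k .$$

For $0\le k\le J+K$, create groups $H_k$ and $L_k$ of sizes $p_k$ and $q_k$, and add all links between them. Here $H_0=\{o\}$. Make $Z=L_{J+K}$ a clique.

For $k<J+K$, place $q_kr_k$ links evenly between $L_k$ and $H_{k+1}$, where $r_k$ is chosen as follows.

- In Part 2, $r_k=p_k$.
- In Part 1, $r_k$ is the least of $1,2,4,\dots$ that is at least $p_k(p_k/p_{k+1})^{-a}$. This quantity lies in $[1/2,p_k]$, so $r_k$ is within a factor of two of it.

In both cases $1\le r_k\le p_k\le p_{k+1}\le q_k$, so the links can be placed. The result is a block network with between $m$ and $m^2$ agents.

**Weights.** Members of $L_k$ have degree in $[p_k,2p_k]$, and members of $H_k$ have degree in $[q_k,3q_k]$. For $\alpha\in I$, it follows that $w(H_k,L_k)\asymp m_k^{1+\alpha}$, that $w(Z,Z)\asymp m^{1+\alpha}$, and that

$$w(L_k,H_{k+1})\asymp q_kr_k(p_kq_{k+1})^\alpha\asymp m_k^{1+\alpha}\,\frac{r_k}{p_k}\left(\frac{p_k}{p_{k+1}}\right)^\alpha\asymp m_k^{1+\alpha}.$$

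Since $2^{J(1+\alpha)}\ge K$, we have $W\asymp m_0^{1+\alpha}+Km^{1+\alpha}\asymp m_0^{1+\alpha}$. Hence $s_o\ge c$.

**Consensus Time.** The route $H_0,L_0,H_1,L_1,\dots,Z$ visits every group in $O(K)$ steps. The cost of each step, and also $1/\pi(Z,Z)$, is at most $C2^{J(1+\alpha)}\le CK^{(1+b)/(1+a)}$. Lemma B.1 gives

$$\tau\le CK^{1+(1+b)/(1+a)},$$

which is $CK^2$ when $a=b$. Choosing $n\le m<4n$ proves both upper bounds. $\square$

### B.4 Part 3 of Theorem 1

We build about $\sqrt{\log n}$ families of links, called levels, so that two consecutive levels dominate at every $\alpha\in I$.

**Parameters.** Fix a power of two $p\ge1/a$, and let $K$ be a large power of two. Put

$$z=4^K,\qquad \ell=4pK,\qquad h=2p\ell,\qquad e_q=z^{h-1}2^{-q^2}\quad(q=0,\dots,K).$$

Then $z^{h-K}\le e_q\le z^{h-1}$ and $\sum_qe_q\le2z^{h-1}$. For each integer $u\in[\ell,h]$, set

$$\mu_u=\begin{cases}\ell-K&\text{if }2u\le h+\ell+K,\\ 2K&\text{otherwise.}\end{cases}$$

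Since $ah/2\ge\ell$ and $a\ell\ge4K$, both cases satisfy

$$2K\le\mu_u\le u-K\qquad\text{and}\qquad\mu_u+K\le a(h+\ell-u).\tag{8}$$

**Construction.** There are three steps.

*Step 1.* Create groups $X_u$ of size $z^{h-u+\mu_u}$ for $\ell\le u\le h$. Whenever $u<v$ and $u+v=h+\ell+q$ with $0\le q\le K$, place $e_q$ links evenly between $X_u$ and $X_v$. Whenever $2u=h+\ell+q$, place a regular graph of degree $e_q/|X_u|$ inside $X_u$. In both cases we say that the links have *level* $q$.

This is feasible. By (8), $|X_u|\le z^{h-K}\le e_q$. For a linked pair of groups with $u\le v$, we have $\mu_u=\ell-K$ and $\mu_v\ge2K$, so $|X_u||X_v|\ge z^h>e_q$. All group sizes are even.

*Step 2.* Add an agent $o$ and groups $F_q$ of size $he_q$ for $0\le q\le K$. Link every member of $F_q$ to $o$, and place $|F_q|$ links evenly between $F_q$ and $X_h$.

*Step 3.* Attach new agents of degree one to raise the degree of $o$ to $z^h$, the degrees in $X_u$ to $z^u$, and the degrees in $F_q$ to $z^{\ell+q}$. The new agents attached to a given group form its *pendant group*.

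No target degree is exceeded before Step 3. Step 1 gives each member of $X_u$ at most $2z^{u-1}$ links. Step 2 gives $o$ and each member of $X_h$ at most $2hz^{h-1}$ links, and $2h+2\le z$ for large $K$. The result is a block network with between $z^h$ and $z^{3h}$ agents, so the logarithm of its size has order $K^2$.

**Weights.** Fix $\alpha\in[a,b]$. Two groups linked at level $q$ have $w(X_u,X_v)=\omega_q$, where

$$\omega_q=e_qz^{\alpha(h+\ell+q)}=\Omega\,2^{-(q-\alpha K)^2}$$

and $\Omega$ does not depend on $q$. Also $w(\{o\},F_q)=w(F_q,X_h)=h\omega_q$.

Note that $\omega_q\ge z^{h-K+\alpha(h+\ell)}$ for every $q$. The pendant links obey the following bounds.

- Those of $X_u$ weigh at most $z^{h+\mu_u+\alpha u}\le\min_q\omega_q$ in total, by (8).
- Those of $o$ weigh at most $z^{h+\alpha h}\le\min_q\omega_q$, because $K\le a\ell$.
- Those of $F_q$ weigh at most $h\omega_q$, because $\ell+q\le2\ell\le\alpha h$.

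Consequently $W\le Ch\sum_q\omega_q\le Ch\Omega$. Let $r=\lfloor\alpha K\rfloor\le K-1$. Both $\omega_r$ and $\omega_{r+1}$ are at least $\Omega/2$, so $s_o\ge h\omega_r/W\ge c$.

**Consensus Time.** Consider the route

$$\{o\},\ F_r,\ X_h,\ X_{\ell+r+1},\ X_{h-1},\ X_{\ell+r+2},\ \dots$$

After $X_h$, its links alternate between levels $r+1$ and $r$. It visits each $X_u$ with $\ell+r<u\le h$ once. It ends at the group $Z=X_u$ with $2u\in\{h+\ell+r,\ h+\ell+r+1\}$, which has internal links of level $r$ or $r+1$. The route has $O(h)$ steps, each of cost $O(h)$. Hence $R(X)\le Ch^2$ for every group on the route, and $1/\pi(Z,Z)\le Ch$.

Each non-pendant group $X$ off the route sends at least a third of its weight to one group on the route. For $F_q$, that group is $\{o\}$. For $X_u$ with $u\le\ell+r$, it is $X_h$. Indeed, such a group $X_u$ has one partner at each of the levels $0,\dots,u-\ell$, the last partner is $X_h$, and $\omega_q\ge2\omega_{q-1}$ for $1\le q\le r$. All these groups therefore satisfy

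$$s(X)R(X)\le Ch^2s(X)+3 .$$

Finally, the pendant group $X$ of a group $Y$ satisfies $s(X)R(X)\le s(Y)R(Y)+1$.

There are $O(h)$ groups, so $\sum_Xs(X)R(X)\le Ch^2$. Lemma B.1 gives $\tau(\alpha)\le Ch^2\le CK^2$, uniformly on $[a,b]$. Taking the least admissible $K$ with $z^h\ge n$ gives $\tau^*\le C\log n$. This completes the proof of Theorem 1. $\square$

## Appendix C. Proofs of Results in Section 4

**Proof of Proposition 1.** The lower bound in Part 1 of Theorem 1 excludes every $\alpha\in(-1,0)$. For an integer $k\ge2$, let $B_k$ be the set of $\alpha\in[0,1-1/k]$ with $\liminf M(\alpha)/\tau(\alpha)>1/k$. It suffices to show that each $B_k$ is finite.

Raising $\alpha$ by at most $1/\log n$ multiplies every link weight by a factor in $[1,e^2]$. It therefore reduces $M$ by a factor of at most $e^2$. The same holds for $1/\tau$, by (1) and the identity $W\operatorname{Var}_s(f)=\min_t\sum_jw_j(f_j-t)^2$.

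Take distinct $\alpha_1,\dots,\alpha_r\in B_k$. For large $n$, the intervals $[\alpha_i,\alpha_i+1/\log n]$ are disjoint and lie in $[0,1-1/(2k)]$. Each contributes at least $1/(4e^4k^3\log n)$ to the integral in Theorem 2. Hence $r\le544e^4k^3$. $\square$

**Proof of Proposition 2.** Let $s_o(0)=d_o/V\ge\varepsilon$. Since $t\mapsto t^b$ is concave and increasing, the argument of Lemma A.1 gives $W(b)\le V^{1+b}$. Also $w_o(b)\ge d_o^{1+b}$, so $s_o(b)\ge\varepsilon^{1+b}$. The bound on $\tau(b)$ is the lower bound in Part 2 of Theorem 1 with $a=0$. Small $n$ are covered by decreasing $c$, because $\tau\ge1$. $\square$
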